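# Strong consistency of the Forward Search estimator at the normal model when the dimension is $o(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Forward Search estimators of location and scatter are known to be strongly consistent at the normal model when the dimension $v$ is fixed, the number of steps is finite and the start is consistent. We let $v$ grow with the sample size $n$, and measure standardized errors in the Euclidean and operator norms. For uncontaminated normal data, we prove that the search with unit steps is strongly consistent whenever $v/n\to0$. The convergence is uniform over all initial subsets of size $o(n)$ and all steps that use at least a fixed fraction of the data. The condition $v/n\to0$ is necessary. Under this condition we obtain two further results. A single step preserves the consistency of every initial estimator if and only if $v^2=O(n)$. If the initial subset holds a positive fraction of the data and $v^{3/2}/n$ has a limit, an explicit formula gives the stage of the search from which all starts yield consistent estimators.

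*AMS subject classifications:* 62H12, 62F12, 62F35

*Keywords:* Forward Search; Growing dimension; Mahalanobis distances; Multivariate trimming; Strong consistency

## 1. Introduction

The Forward Search (FS) fits a model to larger and larger subsets of a sample, each made of the observations that agree best with the previous fit [16,2]. With multivariate data, agreement is measured by Mahalanobis distance and the subset usually grows by one unit at a time. Monitoring the fits gives tests for outliers [21], and running the search from many small random subsets can reveal clusters [3]. Both uses presuppose that the fits are close to the truth when the data come from a single population.

Cerioli, Farcomeni and Riani [9, Theorem 7] gave the result closest to ours. At the normal model, one step of the FS turns strongly consistent estimators into strongly consistent estimators, and hence so does any finite number of steps. Johansen and Nielsen [18] obtained Gaussian process limits for the FS in regression. García-Escudero and Gordaliza [15] studied the radii defined by a single robust fit, and Chakraborty [10] based a test on the FS estimator of scatter. For the related Minimum Covariance Determinant estimator, limit theorems are given in [7,8], and consistency uniformly in the trimming level in [19]. All these results keep the dimension fixed. We know of no published consistency theorem for the FS in growing dimension.

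The difficulty is that a fit favours its own observations. Distances inside and outside a fitting subset are known to behave differently [17]. For a subset of size $m$ in dimension $v$ the gap is about $v^2/m$, whereas the true squared distances have standard deviation $\sqrt{2v}$. Once $v^{3/2}$ is comparable to $n$, a unit that enters by mistake tends to stay. We must therefore show that mistakes do not accumulate over a number of steps of order $n$.

Our model is
$$y_i\sim N_v(\mu,\Sigma)\quad\text{independently},\qquad i=1,\dots,n,\tag{1}$$
where $v<n$, $\mu$ and the positive definite matrix $\Sigma$ may depend on $n$. The joint law of the samples for different $n$ is arbitrary. For a set $S$ of $m\ge v+1$ units, let
$$\bar y_S=\frac1m\sum_{i\in S}y_i,\qquad C_S=\frac1m\sum_{i\in S}(y_i-\bar y_S)(y_i-\bar y_S)',\qquad d^2(y;S)=(y-\bar y_S)'C_S^{-1}(y-\bar y_S).\tag{2}$$
Almost surely, every such $C_S$ is invertible. Given an initial subset $S_{m_0}$ of size $m_0\ge v+1$, the search takes $S_{m+1}$ to be the $m+1$ units with the smallest $d^2(y_i;S_m)$, with ties broken by index. Units may leave the subset as well as enter it. As in [9], the estimators are
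$$\hat\mu_S=\bar y_S,\qquad \hat\Sigma_S=c_{m/n}C_S,\qquad c_\gamma=\gamma/F_{\chi^2_{v+2}}(\chi^2_{v,\gamma}),\tag{3}$$
where $\chi^2_{v,\gamma}$ is the $\gamma$-quantile of $\chi^2_v$ and $c_1=1$. Their error is
$$e(S)=\|\Sigma^{-1/2}(\hat\mu_S-\mu)\|+\|\Sigma^{-1/2}\hat\Sigma_S\Sigma^{-1/2}-I\|,\tag{4}$$
where $\|\cdot\|$ is the Euclidean or operator norm.

Our main result, Theorem 2, says that if $v/n\to0$ and $m_0/n\to0$, then $e(S_m)\to0$ almost surely, uniformly over all initial subsets and all $m\ge\alpha n$, for each $\alpha>0$. The condition on $v$ is necessary, and is the one that the untrimmed sample mean already requires. This result cannot be reached by the induction of [9], because Theorem 1 shows that the one-step statement holds only when $v^2=O(n)$. Theorem 3 determines exactly how long an initial subset of size proportional to $n$ can bias the search.

Section 2 treats known parameters and Section 3 a single step. The main theorem is proved in Section 4, and large initial subsets are studied in Section 5. Section 6 lists open questions. The Appendix states the standard inequalities (I1)–(I6) that we use, and proves two technical lemmas.

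## 2. Case 1: known parameters

By affine equivariance we take $\mu=0$ and $\Sigma=I$. We assume $v/n\to0$ everywhere except in Theorem 2(b). Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\Phi$ for the standard normal distribution function, and $q=\Phi^{-1}$. Put
$$z_i=\|y_i\|^2-v,\qquad \sigma=\sqrt{2v},\qquad \delta=1+v/\sqrt n,$$
$$\bar z_S=\frac1{|S|}\sum_{i\in S}z_i,\qquad M_S=\frac1{|S|}\sum_{i\in S}y_iy_i',\qquad G_S=C_S^{-1}-I,\qquad a_S=\operatorname{tr}C_S^{-1}.$$
With known parameters, the search would select the set $B_m$ of the $m$ units with the smallest $z_i$.

The word "eventually" and the symbols $O$ and $o$ refer to statements that hold almost surely as $n\to\infty$, uniformly in the subsets and steps concerned. Constants may depend on fixed numbers such as $\alpha,\beta,\varepsilon$. Every subsequence has a further subsequence in one of three regimes:

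- (R1) $v$ is constant;
- (R2) $v\to\infty$ and $v^{3/2}/n\to0$;
- (R3) $v^{3/2}/n$ is bounded away from zero.

We apply the Borel–Cantelli lemma only along all $n$, along the sets $\{n:v=j\}$, and along the sets $\{n:v^{3/2}\ge n/j\}$, $j=1,2,\dots$. One null set therefore serves throughout, and subsequences may depend on the sample.

If $v\to\infty$, then (I4) and the central limit theorem give
$$\sup_x\big|n^{-1}\#\{i:z_i\le\sigma x\}-\Phi(x)\big|\to0.\tag{5}$$
Thus, eventually, no interval of length $\varepsilon\sigma$ contains more than $\varepsilon n/2$ of the $z_i$. Also, the $m$th smallest $z_i$ equals $\sigma\{q(m/n)+o(1)\}$, uniformly for $m/n$ in compact subsets of $(0,1)$.

The first lemma collects bounds valid for all subsets. Part (a) is a stability bound of a kind familiar in high-dimensional robust estimation [13].

**Lemma 1.** *(a) There is an absolute constant $K$ such that, for each $\varepsilon>0$, eventually*
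$$\Big\|\sum_{i\in R}y_i\Big\|+\Big\|\sum_{i\in R}y_iy_i'\Big\|\le K\sqrt\varepsilon\,n\quad\text{whenever }|R|\le\varepsilon n.$$

*(b) For $|S|\ge\beta n$, we have $\|\bar y_S\|+\|C_S\|+\|C_S^{-1}\|=O(1)$ and $\bar z_S=O(\sigma)$.*

*(c) For $|S|\ge\beta n$, the Frobenius norms of $C_S-I$, $M_S-I$ and $G_S$ are $O(\delta)$, and $\|(C_S-I)^2\|_F=O(1+v^{3/2}/n)$.*

**Proof.** See the Appendix. □

The next lemma reduces consistency to counting wrongly selected units.

**Lemma 2.** *Fix $\alpha\in(0,1]$ and let $|S|=m\ge\alpha n$.*

*(a) There is a constant $K_\alpha$ such that, for each $\varepsilon\in(0,1)$, eventually $|S\setminus B_m|\le\varepsilon n$ implies $e(S)\le K_\alpha\sqrt\varepsilon$.*

*(b) If $v\to\infty$, then $c_\gamma\to1$ uniformly on $[\alpha,1]$, and $\bar z_S\le\bar z_{B_m}+o(\sigma)$ implies $|S\setminus B_m|=o(n)$.*

**Proof.** For $\gamma\in[\alpha,1]$, let $w_i$ be the indicator of $\|y_i\|^2\le\chi^2_{v,\gamma}$. Then $Ew_iy_i=0$ and $Ew_iy_iy_i'=g(\gamma)I$, where $g(\gamma)=\gamma/c_\gamma$ [23]. Since $g(\gamma)=Ew_1y_{11}^2$, the Cauchy–Schwarz inequality gives $|g(\gamma_1)-g(\gamma_2)|\le\sqrt{3|\gamma_1-\gamma_2|}$. Since $P(|y_{11}|\le\alpha/2)\le\alpha/2$, we also have $g\ge\alpha^3/8$.

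Take a finite grid of mesh at most $\varepsilon$ in $[\alpha,1]$. At each grid point, the averages of $w_i$, $w_iy_i$ and $w_iy_iy_i'$ differ from their expectations by $o(1)$ in norm, by (I4) and (I5). For the grid point nearest to $m/n$, the sets $S$ and $\{i:w_i=1\}$ eventually differ in at most $4\varepsilon n$ units. By Lemma 1(a), both $\|n^{-1}\sum_Sy_i\|$ and $\|n^{-1}\sum_Sy_iy_i'-g(m/n)I\|$ are at most a constant times $\sqrt\varepsilon$. This proves (a).

For (b), note first that $|g(\gamma)-\gamma|=|Ew_1z_1|/v\le\sigma/v\to0$. Next, suppose $|S\setminus B_m|\ge\varepsilon n$. By (5), at least $\varepsilon n/2$ of these units have $z_i\ge\max_{j\in B_m}z_j+\varepsilon\sigma$. Hence $\bar z_S-\bar z_{B_m}\ge\varepsilon^2\sigma/2$. □

## 3. Case 2: a single step with unknown parameters

A pair $\theta=(t,C)$, with $C$ positive definite, defines squared distances $(y-t)'C^{-1}(y-t)$. Let $T_m(\theta)$ be the set of the $m$ closest units. If $\|t\|+\|C^{-1}\|=O(1)$ and $|R|\ge\beta n$, expanding the square gives
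$$\frac1{|R|}\sum_{i\in R}(y_i-t)'C^{-1}(y_i-t)=\operatorname{tr}C^{-1}+\bar z_R+\langle C^{-1}-I,M_R-I\rangle+O(1).\tag{6}$$
Among sets of size $m\ge\beta n$, the left side is smallest at $T=T_m(\theta)$. Comparing $T$ with $B_m$ and using Lemma 1(c), we obtain
$$\bar z_T\le\bar z_{B_m}+O(1+\delta\|C^{-1}-I\|_F).\tag{7}$$

For constant $v$ we use a population version of the step. Let $E_\gamma(\theta)$ be the ellipsoid with centre $t$ and shape $C$ that has $N(0,I)$ probability $\gamma\in(0,1)$. Let $\Gamma_\gamma(\theta)$ be the mean and covariance of $N(0,I)$ conditioned on this ellipsoid. The map $\Gamma_\gamma$ is continuous.

**Lemma 3.** *In regime (R1), let $\theta_n\to\theta$, $m/n\to\gamma\in(0,1)$ and $T=T_m(\theta_n)$. Then $T$ differs from $\{i:y_i\in E_\gamma(\theta)\}$ in $o(n)$ units, and $(\bar y_T,C_T)\to\Gamma_\gamma(\theta)$.*

**Proof.** By (I4), empirical frequencies converge uniformly over open and closed ellipsoids and their symmetric differences. The ellipsoid through the $m$th closest observation thus has probability tending to $\gamma$, and converges in measure to $E_\gamma(\theta)$. This gives the first claim. For the second, approximate $E_\gamma(\theta)$ by an ellipsoid with rational parameters, apply (I5) to the latter, and bound the difference by Lemma 1(a). □

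Theorem 7 of [9] is the case of constant $v$ in part (a) below.

**Theorem 1.** *Assume (1), $v/n\to0$ and $m/n\to\gamma\in(0,1)$. Call a pair of statistics $\hat\theta$ strongly consistent if its error, measured as in (4), tends to zero almost surely at the given $\mu$ and $\Sigma$.*

*(a) If $v^2=O(n)$, then $e(T_m(\hat\theta))\to0$ almost surely for every strongly consistent $\hat\theta$.*

*(b) If $v^2/n$ is unbounded, there is a strongly consistent $\hat\theta$ for which $e(T_m(\hat\theta))$ does not tend to zero in probability.*

**Proof.** (a) For constant $v$, use Lemmas 3 and 2(a). If $v\to\infty$, then $\delta=O(1)$ and the scatter component of $\hat\theta$ satisfies $\|C^{-1}-I\|_F=o(\sqrt v)$. Now use (7) and Lemma 2.

(b) Work along a subsequence with $v^2/n\to\infty$, and put $\hat\theta=(0,I)$ elsewhere. Let $\xi_i=\operatorname{sign}(y_{i1})$, let $x_i$ be $y_i$ with its first coordinate replaced by zero, and let
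$$A=v^{-3/2}\sum_i\xi_ix_ix_i'.$$
By (I5) with $u=v$, we have $\|A\|=O(\sqrt n/v)\to0$. Take $\hat\theta=(0,(I-A)^{-1})$ if $\|A\|\le1/2$, and $(0,I)$ otherwise. This pair is strongly consistent.

Eventually its squared distances $d_i^2$ satisfy
$$d_i^2-v=z_i-v^{-3/2}\xi_i\|x_i\|^4-v^{-3/2}\sum_{j\ne i}\xi_j(x_i'x_j)^2.$$
The last term has second moment $O(n/v)=o(\sigma^2)$. Thus $(d_i^2-v)/\sigma=z_i/\sigma-\xi_i/\sqrt2+o_P(1)$, with identically distributed remainders. The pairs $(z_i/\sigma,y_{i1})$ are i.i.d., and their law tends to $N_2(0,I)$. The standardized cutoff therefore tends in probability to the solution $\tau$ of $\Phi(\tau+1/\sqrt2)+\Phi(\tau-1/\sqrt2)=2\gamma$. By the weak law of large numbers and Lemma 1(a), the first coordinate of the new mean tends in probability to
$$\frac{\Phi(\tau+1/\sqrt2)-\Phi(\tau-1/\sqrt2)}{\gamma\sqrt{2\pi}}>0.\qquad\square$$

## 4. Case 3: the whole search from a small initial subset

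We use the decrease of the determinant that underlies the concentration steps of Rousseeuw and Van Driessen [22]. For $\theta_j=(t_j,C_j)$, put
$$D(\theta_1,\theta_2)=\operatorname{tr}(C_1^{-1}C_2)-v-\log\det(C_1^{-1}C_2)+(t_2-t_1)'C_1^{-1}(t_2-t_1).$$
This is nonnegative, and vanishes only if $\theta_1=\theta_2$. Under any law with mean and covariance $\theta_2$, the average squared distance defined by $\theta_1$ is
$$v+D(\theta_1,\theta_2)+\log\det C_2-\log\det C_1.\tag{8}$$

We first dispose of the two easier regimes.

**Lemma 4.** *In regimes (R1) and (R2), if $m\ge\alpha n$ and $m-m_0\to\infty$, then $|S_m\setminus B_m|=o(n)$ for any choice of initial subsets.*

**Proof.** In (R2), (7) and Lemma 1 give $\bar z_{S_m}\le\bar z_{B_m}+O(\delta^2)$. Since $\delta^2=o(\sigma)$, Lemma 2(b) applies.

In (R1), pass to a subsequence with $m/n\to\gamma$. The claim is trivial if $\gamma=1$, so let $\gamma<1$. We show, by a symmetry argument in the spirit of [7], that the only fixed point of $\Gamma_\gamma$ is $\theta^*=(0,c_\gamma^{-1}I)$.

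Let $(t,C)$ be a fixed point, and write its ellipsoid as $t+E$ with $E=-E$. Then
$$0=\int_Et'x\,e^{-\|t+x\|^2/2}dx=-e^{-\|t\|^2/2}\int_Et'x\,\sinh(t'x)\,e^{-\|x\|^2/2}dx,$$
so $t=0$. After a rotation, $C=\operatorname{diag}(\nu_1,\dots,\nu_v)$. Conditionally on $y\in E$, the vector $x=C^{-1/2}y$ has identity covariance, and has density proportional to $\exp(-\sum_k\nu_kx_k^2/2)$ on a centred ball. If $\nu_j>\nu_k$, interchanging $x_j$ and $x_k$ shows that $x_j$ has smaller variance than $x_k$. Hence $C$ is scalar and $(t,C)=\theta^*$.

By Lemma 1(b) and a diagonal argument, we may assume that the mean and covariance of $S_{m+j}$ tend to some $\theta_j=(t_j,C_j)$ for every $j\in\mathbb Z$. These limits lie in a compact set of pairs. Lemma 3 gives $\theta_{j+1}=\Gamma_\gamma(\theta_j)$.

The squared distance defined by $\theta_j$ has average $v$ on $E_\gamma(\theta_{j-1})$. Among sets of probability $\gamma$, its average is smallest on $E_\gamma(\theta_j)$. So (8) yields
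$$\log\det C_{j+1}+D(\theta_j,\theta_{j+1})\le\log\det C_j.$$
It follows that $\sum_jD(\theta_j,\theta_{j+1})<\infty$, and every limit point as $j\to\pm\infty$ is a fixed point. Thus $\log\det C_j$ has the same limit at both ends, all the terms $D$ vanish, and $\theta_j=\theta^*$ for all $j$. Lemma 3, applied to the step from $S_{m-1}$ to $S_m$, completes the proof. □

The substance of the main theorem lies in regime (R3). Put $\kappa=v^2/n$. In this regime
$$\delta\to\infty,\quad \delta^2\sim\kappa,\quad \delta=o(\sigma),\quad \sigma=O(\kappa),\quad \kappa=o(v),\quad 1+v^{3/2}/n=o(\delta).\tag{9}$$
The plan is to show that a search makes only $O(n)$ entries and exits in total. Its fits then form so short a path that a new observation is very likely to be judged correctly by all of them. Finally, we transfer this property to the units that have not yet entered.

We start with the near orthogonality of the matrices $X_i=y_iy_i'-I$. Estimates of this kind appear in [14,4].

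**Lemma 5.** *In regime (R3), uniformly over $\xi\in\{-1,0,1\}^n$ with $s\ge1$ nonzero entries,*
$$\Big\|\sum_i\xi_iX_i\Big\|_F=(1+o(1))\,v\sqrt s,\qquad \Big\|\sum_i\xi_iy_i\Big\|=O(\sqrt{ns}).$$

**Proof.** See the Appendix. □

This lemma controls the change between two fits. Indeed, with $\xi=1_T-1_S$,
$$\begin{aligned}|T|(M_T-M_S)&=\sum_i\xi_iX_i-(|T|-|S|)(M_S-I),\\ |T|(\bar y_T-\bar y_S)&=\sum_i\xi_iy_i-(|T|-|S|)\bar y_S.\end{aligned}\tag{10}$$
We define the distortion $\rho$ of the distances by $d^2(y;S)=a_S+(\|y\|^2-v)+\rho(y;S)$, that is,
$$\rho(y;S)=y'G_Sy-\operatorname{tr}G_S-2\bar y_S'C_S^{-1}y+\bar y_S'C_S^{-1}\bar y_S.\tag{11}$$

**Lemma 6.** *In regime (R3), for $|R|,|S|\ge\beta n$,*
$$\frac1{|R|}\sum_{i\in R}\rho(y_i;S)=\begin{cases}O(\delta)&\text{if }R\cap S=\emptyset,\\-v^2/|S|+o(\kappa)&\text{if }R\subset S.\end{cases}$$
*In particular, in both cases the average is bounded above by $o(\sigma)$.*

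**Proof.** By (6), the average is $\langle G_S,M_R-I\rangle+O(1)$.

If $R\cap S=\emptyset$, condition on the observations in $S$ and apply (I3) with $u=2n$. Outside an event of probability $2e^{-2n}$,
$$\Big|\sum_{i\in R}\langle G_S,X_i\rangle\Big|\le Kn(\|G_S\|_F+\|G_S\|).$$
There are at most $3^n$ such pairs, so Lemma 1 gives the first case.

If $R\subset S$, apply Lemma 5 to the indicators of $R$, $S$ and $S\setminus R$. Polarization gives $\langle\sum_SX_i,\sum_RX_i\rangle=v^2|R|+o(v^2n)$, and hence $\langle M_S-I,M_R-I\rangle=v^2/|S|+o(\kappa)$. Moreover,
$$G_S+(M_S-I)=\bar y_S\bar y_S'+(C_S-I)^2C_S^{-1}$$
has Frobenius norm $o(\delta)$, by Lemma 1 and (9). Its inner product with $M_R-I$ is therefore $o(\kappa)$. □

To count entries and exits, we use the potential $\Psi(S)=|S|\log\det C_S+v^2/2$.

**Lemma 7.** *Assume regime (R3). For $|S|\ge\beta n$,*
$$\Psi(S)=\sum_{i\in S}z_i+o(v^2).\tag{12}$$
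*Let $\beta n\le m=|S|\le(1-\beta)n$, let $T$ be the next subset, and put $r=|S\setminus T|$. Suppose that $\min_{i\notin S}d^2(y_i;S)\le a_S+h$ with $h=O(\sigma)$, and that the eigenvalues of $C_S$ and $C_T$ lie in a fixed interval $[1/\Lambda,\Lambda]$. Then*
$$\Psi(T)-\Psi(S)\le h-\frac{v^2}{2m}\big\{(1+o(1))\Lambda^{-6}(2r+1)-1\big\}+o(\kappa).\tag{13}$$
*If $r=0$, we also have $\Psi(T)-\Psi(S)\le h+o(\kappa)$. Finally, uniformly over searches with $m_0\ge\beta n$,*
$$\sum_{m_0\le m\le(1-\beta)n}|S_{m+1}\triangle S_m|=O(n).\tag{14}$$

**Proof.** Let $\nu_k$ be the eigenvalues of $C_S$. They are bounded away from zero and infinity. Lemmas 1 and 5 give
$$\sum_k(\nu_k-1)=\bar z_S+O(1),\qquad \sum_k(\nu_k-1)^2=\frac{v^2}{|S|}+o(\kappa),$$
$$\sum_k|\nu_k-1|^3\le\|C_S-I\|_F\|(C_S-I)^2\|_F=o(\kappa).$$
Write $L_S=\log\det C_S$. Taylor expansion yields
$$L_S=\bar z_S-\frac{v^2}{2|S|}+o(\kappa),\qquad a_S=v-\bar z_S+\frac{v^2}{|S|}+o(\kappa).\tag{15}$$
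The first formula proves (12).

Put $\bar d=a_S+h$. Comparing $T$ with the union of $S$ and its nearest outside unit, we get $\sum_{i\in T}d^2(y_i;S)\le mv+\bar d$. Let $D$ be the divergence in (8) from the fit on $S$ to the fit on $T$. Then $(m+1)(L_T-L_S+D)\le\bar d-v$. Since $\Psi(T)-\Psi(S)=L_S+(m+1)(L_T-L_S)$, formula (15) gives
$$\Psi(T)-\Psi(S)\le h+\frac{v^2}{2m}-(m+1)D+o(\kappa).$$
For $0<x\le\Lambda^2$ we have $x-1-\log x\ge(x-1)^2/(2\Lambda^4)$. Applying this to the eigenvalues of $C_S^{-1/2}C_TC_S^{-1/2}$ gives $D\ge\|C_T-C_S\|_F^2/(2\Lambda^6)$. By (10), Lemma 5 and $\sqrt n=o(v)$,
$$\|C_T-C_S\|_F=(1+o(1))\,v\sqrt{2r+1}/m.$$
This proves (13).

If $r=0$, the nearest outside unit is simply added. By (15), $\bar d=v+O(\kappa)\sim v$. The rank-one determinant formula then gives
$$(m+1)(L_T-L_S)\le(m+1)\Big\{\log\Big(1+\frac{\bar d}{m+1}\Big)-v\log\Big(1+\frac1m\Big)\Big\}\le\bar d-v-\frac{v^2}{2m}+o(\kappa).$$
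Adding $L_S$ and using (15) proves the bound for $r=0$.

For (14), apply Lemma 6 with $R$ the complement of $S_m$. With Lemma 1(b), this shows that the hypotheses of (13) hold at every step, for some $h=O(\sigma)$ and some fixed $\Lambda$. Hence, for a constant $c>0$,
$$c\kappa\,|S_{m+1}\triangle S_m|\le\Psi(S_m)-\Psi(S_{m+1})+O(\kappa).$$
By (12), Lemma 1(b) and (9), $\Psi=O(n\kappa)$. Summing over $m$ gives (14). □

The next lemma is the central step. Its second half uses the principle of deferred decisions [20]: an observation is not revealed until it is needed.

**Lemma 8.** *Assume regime (R3), fix $\beta,\varepsilon,\eta>0$, and let $\beta n\le m_0\le m_1=\lfloor(1-\beta)n\rfloor$. Call unit $i$ misjudged if, for some $m\in[m_0,m_1]$,*
$$i\notin S_{m_0}\cup\dots\cup S_m\quad\text{and}\quad|\rho(y_i;S_m)|>\eta\sigma.$$
*Eventually, every such search has fewer than $\varepsilon n$ misjudged units.*

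**Proof.** Let $P_0=N(0,I)$ and $Z(S)=\{y:|\rho(y;S)|>\eta\sigma\}$. This region depends only on the observations in $S$.

*Step 1: the regions met by one search have a small union.* Let $|S|,|T|\ge\beta n$ and $s=|S\triangle T|$. From (10) and Lemmas 1 and 5,
$$\|\bar y_T-\bar y_S\|=O(\sqrt{s/n}),\qquad\|C_T^{-1}-C_S^{-1}\|_F=O(\delta\sqrt{s/n}).$$
The $L^4(P_0)$ norm of $y'Ay-\operatorname{tr}A+b'y+c$ is at most $K(\|A\|_F+\|b\|+|c|)$, by (I3). With the sample held fixed, (11) therefore gives
$$\int\rho(y;S)^4dP_0=O(\delta^4),\qquad\int\{\rho(y;T)-\rho(y;S)\}^4dP_0=O(\delta^4s^2/n^2).$$
Apply (I6) to the sequence $\rho(y;S_m)$, with $u_m$ a constant multiple of $\delta^2|S_m\triangle S_{m-1}|/n$. By (14),
$$P_0\Big(\bigcup_{m=m_0}^{m_1}Z(S_m)\Big)=O(\delta^4/\sigma^4)=o(1).$$
Put $p=e^{-3/\varepsilon}$, and let $\mathcal A_n$ be the event that this measure is at most $p$ for every search. Then $\mathcal A_n$ holds eventually.

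*Step 2: an auxiliary search.* Fix a nonrandom initial subset and a nonrandom set $J$ disjoint from it, with $|J|\ge\varepsilon n$. Start with $\tilde S_{m_0}=S_{m_0}$ and $W_{m_0-1}=\emptyset$. At stage $m=m_0,\dots,m_1$, proceed as follows.

1. If $P_0(W_{m-1}\cup Z(\tilde S_m))>p$, stop. Otherwise set $W_m=W_{m-1}\cup Z(\tilde S_m)$.
2. Release every unit $i\in J$ with $y_i\in W_m$.
3. If $m<m_1$, let $\tilde S_{m+1}$ consist of the $m+1$ units with the smallest $d^2(y_i;\tilde S_m)$ among those that are outside $J$ or released. Stop if there are too few.

After a stop, $W_m$ stays constant.

Suppose that $\mathcal A_n$ holds and that every unit of $J$ is misjudged in the true search. We claim that the two searches coincide. Assume they agree up to stage $m<m_1$. An unreleased unit $i\in J$ lies in none of the regions $Z(S_k)$ with $k\le m$. It is therefore misjudged at a later step, which implies $i\notin S_{m+1}$. Withholding these units does not change the next subset, and the claim follows. In particular, all of $J$ is released by stage $m_1$.

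*Step 3: the probability that all of $J$ is released.* Let $\mathcal F_m$ be generated by the observations outside $J$, together with the indices and values of those released by stage $m$. Then $W_{m+1}$ is $\mathcal F_m$-measurable. By induction, given $\mathcal F_m$, the unreleased observations are independent, with law $P_0$ conditioned on the complement of $W_m$.

Let $N_m$ be their number, $\omega_m=P_0(W_m)$, and $\pi_m=(p-\omega_m)/(1-\omega_m)\ge0$. With $0^0=1$,
$$E(\pi_{m+1}^{N_{m+1}}\mid\mathcal F_m)=\Big(\frac{\omega_{m+1}-\omega_m}{1-\omega_m}+\frac{1-\omega_{m+1}}{1-\omega_m}\,\pi_{m+1}\Big)^{N_m}=\pi_m^{N_m}.$$
This nonnegative martingale starts at $p^{|J|}$, and equals one when all of $J$ has been released. That event thus has probability at most $p^{|J|}\le e^{-3n}$.

There are at most $3^n$ choices of the initial subset and $J$. The probability that $\mathcal A_n$ holds and some search has at least $\varepsilon n$ misjudged units is therefore at most $3^ne^{-3n}$, which is summable. □

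We can now show that nearly all units enter in nearly the right order. Say that unit $i$ is *$\varepsilon$-early* if it first enters the subset in the step from $S_m$ to $S_{m+1}$, while at least $\varepsilon n$ units with $z_j<z_i$ lie outside $S_{m+1}$.

**Proposition 1.** *Assume regime (R3) and fix $\beta,\varepsilon>0$. Eventually, every search with $m_0\ge\beta n$ admits fewer than $\varepsilon n$ $\varepsilon$-early units in the steps with $m\le(1-\beta)n$. Consequently, uniformly over these searches and over $m_0\le m\le n$,*
$$|S_m\setminus(S_{m_0}\cup B_m)|=o(n).\tag{16}$$

**Proof.** Let $i$ be $\varepsilon$-early at the step from $S_m$. By (5), at least $\varepsilon n/2$ units outside $S_{m+1}$ have $z_j\le z_i-\varepsilon\sigma$. Among them is a set $R$ of at least $\varepsilon n/4$ units that is either contained in $S_m$ or disjoint from it. Since $i$ is selected and the units of $R$ are not, Lemma 6 gives
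$$z_i+\rho(y_i;S_m)\le\bar z_R+o(\sigma)\le z_i-\varepsilon\sigma+o(\sigma).$$
So $i$ is misjudged with $\eta=\varepsilon/2$, and Lemma 8 proves the first claim.

Let $m\le(1-\beta)n$. A unit of $S_m\setminus S_{m_0}$ that is not $\varepsilon$-early has rank at most $m+\varepsilon n$ among the $z_j$. The left side of (16) is therefore at most $2\varepsilon n$. For larger $m$ it is at most $n-m<\beta n$. Both $\varepsilon$ and $\beta$ may be decreased at will, which proves (16). □

**Theorem 2.** *Assume (1).*

*(a) If $v/n\to0$ and $v+1\le m_0=o(n)$, then for every $\alpha\in(0,1]$*
$$\max_{|S_{m_0}|=m_0}\ \max_{\alpha n\le m\le n}\Big\{e(S_m)+\frac{|S_m\triangle B_m|}{n}\Big\}\xrightarrow{a.s.}0.$$

*(b) If $\limsup v/n>0$, then for any nonrandom initial subsets and any nonrandom steps $m\in[m_0,n]$, the error $e(S_m)$ does not tend to zero in probability.*

**Proof.** (a) By Lemma 2(a), it suffices to prove $|S_m\setminus B_m|=o(n)$ along any sequence of starts and steps in one of the three regimes. Lemma 4 covers (R1) and (R2). In (R3), fix $0<\beta<\alpha$ and regard $S_{\lceil\beta n\rceil}$ as the initial subset. Then (16) gives $|S_m\setminus B_m|\le\beta n+o(n)$. Now let $\beta\to0$.

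(b) The selected subsets are invariant under translations of the data. So $\bar y_{S_m}-\bar y$ is a function of the residuals $y_i-\bar y$, and is independent of the overall mean $\bar y$. Among balls of a given radius, the centred one has the largest probability under a centred normal law [1]. Hence
$$P(\|\bar y_{S_m}\|\le t)\le P(\chi^2_v\le nt^2).$$
For small $t>0$ there is a subsequence with $v\ge2nt^2$, along which the right side tends to zero. □

Because part (a) takes the maximum over initial subsets, it covers every rule for choosing $m_0$ units from the data, and any number of random starts.

## 5. Case 4: the whole search from a large initial subset

By (16), in regime (R3) essentially all mistakes are inherited from the start. They matter if the initial subset holds a fraction $\gamma_0>0$ of the data. Suppose that $v^{3/2}/n\to\lambda\in[0,\infty]$, and define
$$\gamma^*=\Phi\Big(\min_{\gamma_0\le u<1}\Big\{\Phi^{-1}(u)+\frac{\lambda}{\sqrt2\,u}\Big\}\Big).\tag{17}$$
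Thus $\gamma^*=\gamma_0$ if $\lambda=0$, and $\gamma^*=1$ if $\lambda=\infty$. The term $\lambda/(\sqrt2u)$ is the advantage $v^2/m$ of Lemma 6, in units of $\sigma$, at $m=un$.

**Theorem 3.** *Assume (1), $v/n\to0$, $v^{3/2}/n\to\lambda\in[0,\infty]$ and $m_0/n\to\gamma_0\in(0,1)$. Let $\gamma\in(\gamma_0,1]$.*

*(a) If $\gamma\ge\gamma^*$, then $\max_{S_{m_0}}\max_{m\ge\lfloor\gamma n\rfloor}e(S_m)\to0$ almost surely.*

*(b) If $\gamma<\gamma^*$, there is $c>0$ such that $\liminf_n\max_{S_{m_0}}e(S_{\lfloor\gamma n\rfloor})\ge c$ almost surely.*

**Proof.** (a) If $\lambda=0$, use Lemmas 4 and 2. If $\lambda=\infty$, then $m=n$ and Lemma 2 suffices.

Let $0<\lambda<\infty$, so that $\kappa=O(\sigma)$. Let $u$ attain the minimum in (17), and note that $u<\gamma^*$. Put $k=\max(m_0,\lfloor un\rfloor)$ and fix a small $\varepsilon>0$. The set $B_{k+1+2\lceil\varepsilon n\rceil}\setminus S_{k+1}$ contains a set $R_1$ of at least $\varepsilon n$ units that is contained in $S_k$ or disjoint from it.

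Suppose that at least $2\varepsilon n$ units of $S_{k+1}$ satisfy
$$z_i>\sigma\{q(u+2\varepsilon)+\lambda/(\sqrt2u)+\varepsilon\}.$$
Choose among them a set $R_2$ of at least $\varepsilon n$ units, again contained in $S_k$ or disjoint from it. The distances $d^2(y_i;S_k)$ on $R_2$ do not exceed those on $R_1$. Lemma 6 and (5) then give
$$\bar z_{R_2}\le\bar z_{R_1}+v^2/k+o(\sigma)\le\sigma\{q(u+2\varepsilon)+\lambda/(\sqrt2u)+o(1)\},$$
a contradiction for large $n$. Letting $\varepsilon\to0$, we get $|S_{k+1}\setminus B_{\lfloor\gamma^*n\rfloor}|=o(n)$. Now apply (16) with initial subset $S_{k+1}$, and then Lemma 2(a).

(b) Here $\lambda>0$, so we are in regime (R3). We put a biased group in the initial subset and show that it stays.

*Choice of the start.* Take $q(\gamma)<b_0<b<q(\gamma^*)$. Choose $\zeta\in(0,1)$ so that, for all sufficiently small $w>0$,
$$q(u-w)+(1-\zeta)\frac{\lambda}{\sqrt2u}>b\qquad\text{for }\gamma_0\le u\le\gamma.\tag{18}$$
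The proportion of units with $\sigma b_0<z_i\le\sigma b$ and $y_{i1}\ge1$ tends to $\{\Phi(b)-\Phi(b_0)\}\{1-\Phi(1)\}>0$. For small $w$ we can therefore eventually select a set $J$ of $\lfloor wn\rfloor$ such units. Start from $S_{m_0}=J\cup B_{m_0-|J|}$.

By (16), $|S_m\setminus B_m|\le2wn$ eventually. By Lemma 2, we can fix $w$ so small that the eigenvalues of all the $C_{S_m}$ eventually lie in $[1/\Lambda,\Lambda]$, where $\Lambda^{-6}>1-\zeta/2$.

*Few units leave.* For $m_0\le m\le\bar m=\lfloor\gamma n\rfloor$, put
$$\ell_m=|S_m\setminus J|,\qquad q_m=q(\ell_m/n),\qquad r_m=|S_m\setminus S_{m+1}|.$$
For small $\varepsilon$, the set $B_{\ell_m+\lceil\varepsilon n\rceil}$ is disjoint from $J$, and so contains at least $\varepsilon n$ units outside $S_m$. Apply Lemma 6 to these units and let $\varepsilon\to0$. This shows that Lemma 7 holds with $h=\sigma q_m+o(\sigma)$.

For $r\ge1$ we have $(1-\zeta/2)(2r+1)-1\ge2(1-\zeta)r$. Using (13) when $r_m\ge1$, and the separate bound when $r_m=0$, we obtain
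$$\Psi(S_{m+1})-\Psi(S_m)\le\sigma q_m-(1-\zeta)r_mv^2/m+o(\kappa).$$
Let $Q$ be a primitive of $q$, and set
$$V_m=\Psi(S_m)-\sigma nQ(\ell_m/n)-\sigma b(m-\ell_m).$$
The function $Q$ is convex, $q_m<b$, and $\ell_{m+1}-\ell_m\le r_m+1$. Therefore
$$V_{m+1}-V_m\le-r_m\{(1-\zeta)v^2/m-\sigma(b-q_m)\}+o(\kappa)\le-c'\kappa r_m+o(\kappa)\tag{19}$$
for some $c'>0$. The last inequality follows from (18) and $\ell_m\ge m-wn$ if $\lambda<\infty$, and from $\sigma=o(\kappa)$ if $\lambda=\infty$.

On the other hand, (12) gives
$$V_m\ge\Big\{\sum_{i\in B_{\ell_m}}z_i-\sigma nQ(\ell_m/n)\Big\}+\sum_{i\in J}(z_i-\sigma b)+o(v^2),$$
with equality at $m=m_0$. Here we used that $B_{\ell_m}$ minimizes the sum of $\ell_m$ of the $z_i$, and that $z_i\le\sigma b$ on $J$. By (5), the term in braces varies with $m$ by only $o(n\sigma)=o(v^2)$. Hence $V_{\bar m}\ge V_{m_0}-o(v^2)$, and summing (19) gives $\sum_{m<\bar m}r_m=o(n)$. In particular, $\ell_m=m-|J|+o(n)$ uniformly for $m\le\bar m$.

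*The bias.* Consider a unit that first enters $S_m$, with $m_0<m\le\bar m$, and is not $\varepsilon$-early. Its rank is at most $\bar m+\varepsilon n$, so for small $\varepsilon$ it precedes every unit of $J$. Its rank is then at most $\ell_m+\varepsilon n\le\ell_{\bar m}+\varepsilon n+o(n)$.

By Proposition 1, $S_{\bar m}\setminus J$ thus differs from $B_{\ell_{\bar m}}$ in $o(n)$ units. Its mean tends to zero by Lemma 2(a). The other $wn+o(n)$ units of $S_{\bar m}$ have $y_{i1}\ge1$. The first coordinate of $\bar y_{S_{\bar m}}$ is therefore at least $w/\gamma-o(1)$. □

For example, $\gamma_0=1/2$ and $\lambda=1$ give $\gamma^*\approx0.92$. In this limit, a badly chosen half sample can bias the search until about 92% of the data are in use. By Theorem 2, no start of size $o(n)$ can do so at any positive fraction.

## 6. Discussion and open issues

At the normal model, the FS with unit steps and a small initial subset is consistent in exactly the dimensions in which the sample mean and covariance are. No property of the initial fit is needed. In high dimension the reason is Proposition 1: the search may keep its old mistakes, but it makes few new ones. Theorem 3 thus gives a reason, even in the absence of outliers, for starting from few observations.

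Three questions remain open. First, we have not obtained a rate, and it would be natural to ask when $e(S_m)$ has the classical order $\sqrt{v/n}$. Second, our proofs use normality, in particular the scale $\sqrt v$ of the squared radii, so the thresholds in Theorems 1 and 3 may differ for other elliptical laws. Third, our results concern uncontaminated data. The breakdown point is studied in [9], but the size of the bias under contamination in growing dimension requires a separate analysis.

## Appendix. Proofs

In the following standard inequalities, $K$ is an absolute constant and $g$ is a standard normal vector.

**(I1)** If $f$ is $L$-Lipschitz, then $P(|f(g)-Ef(g)|>Lt)\le2e^{-t^2/2}$. For locally Lipschitz $f$, $\operatorname{Var}f(g)\le E\|\nabla f(g)\|^2$ [6, Theorems 5.6 and 3.20].

**(I2)** The largest singular value of an $m\times v$ standard normal matrix exceeds $\sqrt m+\sqrt v+t$ with probability at most $e^{-t^2/2}$. For $m\ge v$, the smallest is below $\sqrt m-\sqrt v-t$ with at most the same probability [11, Theorem II.13].

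**(I3)** For symmetric $A$, $P\{|g'Ag-\operatorname{tr}A|>K(\|A\|_F\sqrt u+\|A\|u)\}\le2e^{-u}$ [24, Theorem 6.2.1].

**(I4)** Over a class of sets of VC dimension $d\le n$, the largest difference between empirical and true probabilities exceeds $\varepsilon$ with probability at most $8(en/d)^de^{-n\varepsilon^2/32}$ [12, Chapters 12 and 13].

**(I5)** Let $w_i=w(y_i)$ for a nonrandom function with $|w|\le1$. With probability at least $1-4e^{-u}$, the averages of $w_iy_i$ and $w_iy_iy_i'$ are within $K\{\sqrt{(v+u)/n}+(v+u)/n\}$ of their expectations in norm. This is Bernstein's inequality on a $1/4$-net of the sphere, as in [24, Section 4.6].

**(I6)** If $E(U_k-U_j)^4\le(u_{j+1}+\dots+u_k)^2$ for all $0\le j<k\le N$, with $u_l\ge0$, then $P(\max_k|U_k-U_0|\ge t)\le Kt^{-4}(u_1+\dots+u_N)^2$ [5, Theorem 10.2].

**Proof of Lemma 1.** Let $Y_R$ be the matrix with rows $y_i'$, $i\in R$.

(a) We may take $\varepsilon\le1$. There are at most $(e/\varepsilon)^k$ sets of size $k=\lceil\varepsilon n\rceil$. Apply (I2) to each, with $t^2=4k\log(e/\varepsilon)$. Eventually $\|Y_R\|^2\le K\varepsilon\log(e/\varepsilon)n$ for all $|R|\le k$. Now use $\|\sum_Ry_i\|\le\sqrt{|R|}\,\|Y_R\|$ and $\varepsilon\log(e/\varepsilon)\le2\sqrt\varepsilon$.

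(b) The bounds on $\bar y_S$ and $C_S$ follow from (a) with $\varepsilon=1$. A slab $\{y:|x'y-t|\le\beta/4\}$, with $\|x\|=1$, has probability at most $\beta/4$. Half-spaces have VC dimension $v+1=o(n)$, so by (I4) eventually no such slab contains more than $\beta n/2$ observations. Hence $x'C_Sx\ge\beta^2/32$. The bound on $\bar z_S$ follows from (I3), with $A$ the identity of order $v|S|$ and $u=n$, and a union bound over $2^n$ sets.

(c) Let $m=|S|$, and let $s_1,\dots,s_v$ be the singular values of $Y_S$. For $j\in\{2,4\}$, put $f_j=(\sum_k|s_k-\sqrt m|^j)^{1/j}$. By Mirsky's inequality, the vector of ordered singular values is 1-Lipschitz from the Frobenius norm to the Euclidean norm. So $f_j$ is 1-Lipschitz. By (I2), $Ef_j\le v^{1/j}(\sqrt v+3)$. By (I1) and a union bound, eventually $f_j\le v^{1/j}(\sqrt v+3)+2\sqrt n$ for all $S$.

The eigenvalues of $M_S-I$ are $(s_k-\sqrt m)(s_k+\sqrt m)/m$, so their $\ell^j$ norm is $O(1+v^{1/j}\sqrt{v/n})$. The same holds for $C_S-I$, which differs from $M_S-I$ by a bounded matrix of rank one. The cases $j=2$ and $j=4$, together with $G_S=-C_S^{-1}(C_S-I)$, give the claims. □

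**Proof of Lemma 5.** The second bound holds because the full data matrix has norm $O(\sqrt n)$.

For the first, fix $\xi$. Let $Y$ be the $s\times v$ matrix of the observations in its support, and let $\Xi$ be the diagonal matrix of their signs. The quantity of interest is $f(Y)=\|Y'\Xi Y-(\operatorname{tr}\Xi)I\|_F$. It satisfies
$$Ef^2=sv(v+1),\qquad|f(Y)-f(\tilde Y)|\le(\|Y\|+\|\tilde Y\|)\|Y-\tilde Y\|_F.$$
By (I1) and (I2), $\operatorname{Var}f\le4E\|Y\|^2\le K(s+v)$. So $f$ is within $O(\sqrt{s+v})$ of $\sqrt{sv(v+1)}$ with probability at least $1/2$.

Put $u=3s\log(2n)$ and $L=\sqrt s+\sqrt v+\sqrt{2u}$. On $\{\|Y\|\le L\}$, which has probability at least $1-e^{-u}$, the function $f$ is $2L$-Lipschitz. Extend it from this set with the same Lipschitz constant and apply (I1). With probability at least $1-3e^{-u}>1/2$, the value of $f$ is within $2L\sqrt{2u}$ of a nonrandom number. The previous paragraph locates that number. With the same probability, therefore,
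$$\big|f-\sqrt{sv(v+1)}\big|\le KL\sqrt u=O\big(\sqrt s\,\{\sqrt{v\log n}+\sqrt n\log n\}\big)=o(v\sqrt s),$$
since $n=O(v^{3/2})$. There are at most $(2n)^s$ vectors $\xi$ with $s$ nonzero entries. The total failure probability is at most $3\sum_{s\ge1}(2n)^{-2s}=O(n^{-2})$, which is summable. □
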